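# Shape Estimation with Unknown Center: Log-Bias within √2 of the Minimax at Unimodal Elliptical Models

Claude

*Autonomous unpublished manuscript*

The shape of a scatter matrix can be estimated by comparing the lengths of pairs of two-dimensional projections of the data. We define an affine equivariant estimator of this kind which is not given the center, the radial distribution, or the amount of contamination. At every unimodal elliptical distribution, in every dimension $p\ge2$, and for an arbitrary contamination of mass $\varepsilon<1/2$, its condition number bias is at most $\beta(\varepsilon)^{\sqrt2}$, where $\beta(\varepsilon)=\tan^2\{\pi/(4(1-\varepsilon))\}$. No equivariant estimator has maximum bias below $\beta(\varepsilon)$ at these distributions, even if the center is known. At the same distributions, the bound of Maronna, Stahel, and Yohai for projection estimators, which needs a known center, is at least $\beta(\varepsilon)^2$. In the plane our exponent drops to $2/\sqrt3$, and to 1 for a version with known center. A finite-sample bound is also proved.

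*Key words and phrases:* robust estimation, maximum bias, shape matrix, projection estimator, unknown location, Jung's theorem.

## 1. INTRODUCTION

Principal directions, correlations, and regression slopes depend on a scatter matrix only through its shape, that is, the matrix normalized to have determinant one. Suppose that the data follow

$$G=(1-\varepsilon)F+\varepsilon H, \tag{1}$$

where $F$ is elliptical on $\mathbb R^p$ with shape $\Sigma$ and $H$ is arbitrary. The bias of an estimate $V$ is commonly measured by the condition number of $\Sigma^{-1/2}V\Sigma^{-1/2}$. A high breakdown point keeps this number bounded, but does not make it small.

Among the M-estimators of Maronna [16], with the center known, Adrover [1] showed that Tyler's estimator [20] has the least maximum bias. Its breakdown point, however, is only $1/p$.

Maronna, Stahel, and Yohai [17] obtained a bound free of $p$. Their projection estimator fits a quadratic form to the squared robust scales of all univariate projections. Let $V_\alpha$ be the version whose scale is the $\alpha$-quantile of absolute values about the known center. Let $\sqrt{b_0}$ and $\sqrt{b_1}$ be the quantiles of orders $(\alpha-\varepsilon)/(1-\varepsilon)$ and $\alpha/(1-\varepsilon)$ of the absolute value of one coordinate, under the spherical version of $F$. Their Theorem 3.2 bounds the bias of $V_\alpha$ by $(b_1/b_0)^2$ for all $H$. Their Theorem 3.3 shows that the largest bias caused by a point mass is $2b_1/b_0-1$.

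Much of the later work uses depth. Zuo and Cui [21] studied the bias of depth weighted scatter estimators, and Paindaveine and Van Bever [19] defined a depth for shape from the directions of the observations. Chen, Gao, and Ren [7] proved that the deepest scatter matrix attains the optimal error rate $\sqrt{p/n}+\varepsilon$ for $\varepsilon<1/5$, with unspecified constants. Adrover and Ruiz [2] found its maximum eigenvalue bias at the normal distribution with known center, and showed that its breakdown point is $1/3$. In regression, the projection estimator of Maronna and Yohai [18] comes within a factor 2 of the least possible maximum bias.

We seek an explicit comparison with the least possible bias for shape, valid for all $\varepsilon<1/2$ and without knowledge of the center. Put

$$\beta(\varepsilon)=\tan^2\frac{\pi}{4(1-\varepsilon)},\qquad J_2=\frac2{\sqrt3},\qquad J_p=\sqrt2\quad(p\ge3). \tag{2}$$

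We construct one affine equivariant estimator whose maximum bias is at most $\beta(\varepsilon)^{J_p}$, for all unimodal elliptical $F$ and all $\varepsilon<1/2$. For such $F$, the number $\beta(\varepsilon)$ is a lower bound for every equivariant estimator, and $\beta(\varepsilon)\le b_1/b_0$. Thus the base and the exponent in the bound of [17] are both improved, and the center need not be given.

The construction assigns to each candidate center and shape the fraction of the data which they can account for. This fraction determines a ball around the candidate shape. We prove that all these balls meet once their radii are multiplied by $J_p$. Estimation through tests between pairs of candidates goes back to Le Cam and Birgé (see [6]), and intersections of balls were used in [13] to adapt to an unknown contamination level. The passage from pairs to a common point follows the proof of Jung's theorem; see [14] for curved spaces. The new ingredients are tests which remain valid when two candidates have different centers, and a matrix inequality derived from them (Lemma 2.2).

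Section 2 defines the estimator and shows that it exists. Section 3 contains the bias bounds, and Section 4 treats samples. The proofs are collected in the Appendix.

## 2. DEFINITIONS AND GENERAL RESULTS

Let $p\ge2$, and let $\mathscr V$ be the set of symmetric positive definite $p\times p$ matrices with determinant one. The logarithm of the condition number of $\Sigma^{-1/2}V\Sigma^{-1/2}$ is

$$d(V,\Sigma)=\max_{\|u\|=\|v\|=1}\log\frac{(u^{\mathrm T}\Sigma u)(v^{\mathrm T}Vv)}{(u^{\mathrm T}Vu)(v^{\mathrm T}\Sigma v)}. \tag{3}$$

This is Hilbert's projective metric on $\mathscr V$. Its closed balls are compact, and it is invariant under linear changes of coordinates.

We call $F$ *unimodal elliptical*, with center $\mu$ and shape $\Sigma\in\mathscr V$, if it has a density $f((x-\mu)^{\mathrm T}\Sigma^{-1}(x-\mu))$ with $f$ nonincreasing. No moments are required.

For $2\times p$ matrices $A$ and $B$, put

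$$q_\Sigma(A,B)=P(\|AZ\|>\|BZ\|),\qquad Z\sim N_p(0,\Sigma).$$

The event depends only on the direction of $Z$. It therefore has the same probability under every elliptical distribution with center 0, shape $\Sigma$, and no atom at 0. The pair $(A,B)$ is *admissible* for $\Sigma$ if

$$A\Sigma B^{\mathrm T}=0\qquad\text{and}\qquad q_\Sigma(A,B)\ge 1/20.$$

**DEFINITION 2.1.** The *fit* of $(\mu,\Sigma)$ to a distribution $G$ is

$$a(\mu,\Sigma;G)=\inf\frac{G\{x:\|A(x-\nu)\|>\|B(x-\mu)\|\}}{q_\Sigma(A,B)}, \tag{4}$$

where the infimum is over all $\nu\in\mathbb R^p$ and all $(A,B)$ admissible for $\Sigma$.

Taking $B=0$ shows that $a\le1$. Only the second projection in (4) is centered at $\mu$. Leaving the center of the first one free costs nothing at the model, as the next lemma shows.

**LEMMA 2.1.** *If $F$ is unimodal elliptical with center $\mu$ and shape $\Sigma$, and $G$ is given by* (1), *then $a(\mu,\Sigma;G)\ge1-\varepsilon$.*

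To turn fits into distances, let

$$m(r)=\frac4\pi\arctan e^{r/2},\qquad r\ge0.$$

Since $m'(r)=1/(\pi\cosh(r/2))$, this function is concave and increases from 1 to 2. Note that $m(\log\beta(\varepsilon))=1/(1-\varepsilon)$.

Call $(\mu,\Sigma)$ a *candidate* if its fit exceeds $1/2$, and define its *radius* by

$$r(\mu,\Sigma;G)=m^{-1}\bigl(1/a(\mu,\Sigma;G)\bigr).$$

**DEFINITION 2.2.** The estimator $\hat V(G)$ is the set of minimizers over $V\in\mathscr V$ of

$$g(V;G)=\inf\{t\ge0: d(V,\Sigma)\le t\,r(\mu,\Sigma;G)\text{ for all candidates }(\mu,\Sigma)\},$$

where $\inf\emptyset=\infty$.

*Remark 2.1.* As in [17], the estimator may be set-valued, and our bounds hold for each of its values. If there is no candidate, then $\hat V(G)=\mathscr V$. A nonsingular map $x\mapsto Cx+c$ carries the sets in (4) to the corresponding sets for the transformed parameters. Hence $\hat V$ is affine equivariant: the map takes it to $|\det C|^{-2/p}C\hat VC^{\mathrm T}$.

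The following lemma limits how far apart two candidates can be. For a matrix, $\|T\|$ denotes the Frobenius norm.

**LEMMA 2.2.** *Let $G$ be any distribution, and suppose that $a(\mu_j,\Sigma_j;G)\ge1/m(r_j)$ with $r_j\ge0$, $j=1,2$. Let $T$ be a symmetric matrix with trace zero, at most two positive eigenvalues, and at most two negative eigenvalues. Then*

$$\operatorname{tr}\{T(\log\Sigma_1-\log\Sigma_2)\}\le\|T\|\,(r_1^2+r_2^2)^{1/2}. \tag{5}$$

*If $p=2$, the right-hand side can be replaced by $\|T\|(r_1+r_2)/\sqrt2$.*

Only matrices $T$ of this type arise from the optimality condition for $g$. For this reason two-dimensional projections suffice in every dimension.

**THEOREM 2.3.** *For every distribution $G$ on $\mathbb R^p$, the set $\hat V(G)$ is nonempty and $\min_Vg(V;G)\le J_p$.*

## 3. BREAKDOWN AND ASYMPTOTIC BIAS

Let $W$ assign a nonempty subset of $\mathscr V$ to each distribution. If $F$ is elliptical with shape $\Sigma$, the maximum bias of $W$ is

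$$b(W,F,\varepsilon)=\sup_H\ \sup_{V\in W((1-\varepsilon)F+\varepsilon H)}e^{d(V,\Sigma)}.$$

This is the measure used in [17]. It applies to a scatter estimator after normalizing the determinant. Our main result is the following.

**THEOREM 3.1.** *Let $F$ be unimodal elliptical on $\mathbb R^p$, with any center. Then for all $0\le\varepsilon<1/2$,*

$$b(\hat V,F,\varepsilon)\le\beta(\varepsilon)^{J_p}.$$

The matching lower bound comes from the standard two-point argument of Huber [12] and He and Simpson [11].

**THEOREM 3.2.** *Let $F$ be unimodal elliptical with center* 0, *and let $W$ be equivariant under nonsingular linear maps. Then $b(W,F,\varepsilon)\ge\beta(\varepsilon)$ for all $0\le\varepsilon<1/2$.*

Hence, at unimodal elliptical distributions, $\hat V$ is Fisher consistent for the shape and has breakdown point $1/2$. Moreover,

$$\log b(\hat V,F,\varepsilon)\le\sqrt2\,\inf_W\log b(W,F,\varepsilon),$$

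where the equivariant competitors $W$ may use the center, the radial distribution, and $\varepsilon$.

**COROLLARY 3.3.** *Let $F$ be unimodal elliptical with center* 0, *and let $0<\varepsilon<\min(\alpha,1-\alpha)$. Then $\beta(\varepsilon)\le b_1/b_0$, so that*

$$b(\hat V,F,\varepsilon)\le(b_1/b_0)^{\sqrt2}<(b_1/b_0)^2.$$

*If also $\varepsilon\le1/4$, then $b(\hat V,F,\varepsilon)<2b_1/b_0-1$.*

The last inequality compares the estimators themselves. For $\varepsilon\le1/4$, no contamination biases $\hat V$ as much as the worst point mass biases $V_\alpha$.

When the center is known to be 0, one may fix $\mu=\nu=0$ in Definitions 2.1 and 2.2. Denote the resulting estimator by $\hat V_0$. It is equivariant under linear maps, and its upper bound does not require unimodality.

**THEOREM 3.4.** *Let $F$ be elliptical with center* 0 *and no atom there, and let $0\le\varepsilon<1/2$. Then $b(\hat V_0,F,\varepsilon)\le\beta(\varepsilon)^{\sqrt2}$. If $p=2$, then $b(\hat V_0,F,\varepsilon)\le\beta(\varepsilon)$. Hence, for $p=2$ and unimodal $F$, the single estimator $\hat V_0$ has minimax bias among linearly equivariant estimators at every $\varepsilon<1/2$.*

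*Remark 3.1.* Apart from this last case, we do not determine the minimax bias exactly. We do not know whether the exponent 1 can be attained in general.

Table I gives values at the normal distribution. PE is $V_\alpha$ with $\alpha=1/2$, evaluated from the formulas of [17]. TY is Tyler's estimator, with the values reported in Table I of [17]. Both PE and TY are given the center.

**TABLE I.** Condition Number Biases at the Normal Distribution

| | $p$ | $\varepsilon=0.05$ | 0.10 | 0.20 | 0.25 |
|---|---|---|---|---|---|
| Lower bound $\beta(\varepsilon)$ | All | 1.18 | 1.42 | 2.24 | 3.00 |
| $\hat V$, bound for all $H$ | 2 | 1.21 | 1.50 | 2.54 | 3.56 |
| $\hat V$, bound for all $H$ | All | 1.26 | 1.64 | 3.13 | 4.73 |
| PE, point masses | All | 1.56 | 2.37 | 5.59 | 9.09 |
| PE, bound for all $H$ | All | 1.63 | 2.83 | 10.9 | 25.4 |
| TY, point masses | 2 | 1.2 | 1.6 | 2.8 | 4.0 |
| TY, point masses | 3 | 1.3 | 1.8 | 4.3 | 8.7 |
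| TY, point masses | 5 | 1.5 | 2.5 | ∞ | ∞ |

## 4. FINITE SAMPLES

Theorem 2.3 applies to empirical distributions. The denominators in (4) are bounded below, so sampling error acts like a small additional contamination.

**THEOREM 4.1.** *There is an absolute constant $K$ with the following property. Let $F_n$ be the empirical distribution of $n$ independent observations from a unimodal elliptical $F$ with shape $\Sigma$. For $0<\delta<1$, put*

$$\eta=K\sqrt{\frac{p+\log(1/\delta)}n}.$$

*With probability at least $1-\delta$, the inequality*

$$e^{d(V,\Sigma)}\le\beta(\varepsilon+\eta)^{J_p}$$

*holds simultaneously for all $0\le\varepsilon<1/2-\eta$, all $H$, and all $V\in\hat V((1-\varepsilon)F_n+\varepsilon H)$.*

The outliers may therefore be added after the good observations have been seen. Since $\log\beta(\varepsilon)\sim\pi\varepsilon$ as $\varepsilon\to0$, the error $d(V,\Sigma)$ has the order $\varepsilon+\sqrt{p/n}$ found in [7], for fixed $\delta$ and for $\varepsilon+\eta$ bounded away from $1/2$.

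*Remark 4.1.* The estimator is defined by nested optimizations, and we have no efficient algorithm for it. The results concern the exact solution.

## APPENDIX: PROOFS

*Notation.* We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. Eigenvalues $\lambda_1,\dots,\lambda_p$ are listed in decreasing order.

We use two facts about real symmetric matrices $M$ and $N$ (see [5, Chapter III and Section IX.3]). First, $\operatorname{tr}(MN)\le\sum_i\lambda_i(M)\lambda_i(N)$. Second,

$$\sum_{i\le k}\lambda_i(M+N)\le\sum_{i\le k}\log\lambda_i(e^Me^N)\qquad(1\le k\le p),$$

with equality for $k=p$. Summation by parts then gives, for symmetric $T$,

$$\operatorname{tr}\{T(\log\Sigma_1-\log\Sigma_2)\}\le\sum_i\lambda_i(T)\,\xi_i,\qquad \xi_i=\log\lambda_i(\Sigma_1\Sigma_2^{-1}). \tag{6}$$

***Proof of Lemma 2.1.*** By equivariance, take $\mu=0$ and $\Sigma=I$. For an admissible pair, the row spaces of $A$ and $B$ are orthogonal. Write $x=y+w$, with $y$ in the row space of $A$ and $w$ orthogonal to it. Then $Ax=Ay$ and $Bx=Bw$.

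Anderson's theorem [3] states that the integral of a nonnegative even function with convex upper level sets over a symmetric convex set does not increase when the set is translated. For fixed $w$, apply it to the function $y\mapsto f(\|y\|^2+\|w\|^2)$ and the set $\{y:\|Ay\|\le\|Bw\|\}$. Integrating over $w$ and taking complements gives

$$F\{\|A(x-\nu)\|>\|Bx\|\}\ge F\{\|Ax\|>\|Bx\|\}=q_I(A,B).$$

The lemma follows because $G\ge(1-\varepsilon)F$. ∎

***Proof of Lemma 2.2.*** Put $a_j=1/m(r_j)$. Suppose that $(A,B)$ is admissible for $\Sigma_1$ and that $(B,A)$ is admissible for $\Sigma_2$. The sets

$$\{\|A(x-\mu_2)\|>\|B(x-\mu_1)\|\}\quad\text{and}\quad\{\|B(x-\mu_1)\|>\|A(x-\mu_2)\|\}$$

are disjoint. The first occurs in (4) for $(\mu_1,\Sigma_1)$, with $\nu=\mu_2$. The second occurs for $(\mu_2,\Sigma_2)$, with $\nu=\mu_1$. Therefore

$$a_1q_{\Sigma_1}(A,B)+a_2q_{\Sigma_2}(B,A)\le1. \tag{7}$$

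The centers play no further role.

*Step 1: Reduction to four eigenvalues.* Let $\sigma=\log(a_1/a_2)$. Since $0<m'/m\le1/\pi$,

$$|\sigma|\le|r_1-r_2|/\pi. \tag{8}$$

With $\xi_i$ as in (6) and $c$ real, define $z\in\mathbb R^4$ by

$$2z=\bigl((\xi_1-c)_+,\ (\xi_2-c)_+,\ -(\xi_{p-1}-c)_-,\ -(\xi_p-c)_-\bigr).$$

The sum of the $z_i$ is continuous in $c$ and runs from $+\infty$ to $-\infty$. Choose $c$ so that $\sum_iz_i=\sigma$.

The positive eigenvalues of $T$ have indices in $\{1,2\}$, and the negative ones have indices in $\{p-1,p\}$. Since $\operatorname{tr}T=0$, the Cauchy–Schwarz inequality gives

$$\sum_i\lambda_i(T)\xi_i=\sum_i\lambda_i(T)(\xi_i-c)\le2\|T\|\,\|z\|.$$

By (6), it suffices to show that $4\|z\|^2\le r_1^2+r_2^2$. Assume the contrary. Then (8) gives

$$|\sigma|<(2/\pi)\|z\|. \tag{9}$$

*Step 2: Choice of $A$ and $B$.* The nonzero $z_i$ come from distinct eigenvalue indices, also when $p<4$. Diagonalize $\Sigma_1$ and $\Sigma_2$ simultaneously. For each nonzero $z_i$ we obtain a linear form $y_i=\ell_i^{\mathrm T}x$ with variance $e^{z_i}$ under $N_p(0,e^{-c}\Sigma_1)$ and variance $e^{-z_i}$ under $N_p(0,\Sigma_2)$. These forms are independent under both distributions. Let $\varphi_1$ and $\varphi_2$ be their two joint densities.

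Let $A$ have the rows $(\sinh z_i)^{1/2}\ell_i^{\mathrm T}$ with $z_i>0$, and let $B$ have the rows $|\sinh z_i|^{1/2}\ell_i^{\mathrm T}$ with $z_i<0$. Add zero rows if necessary. Then $A\Sigma_jB^{\mathrm T}=0$ for $j=1,2$, and

$$L:=\|Ax\|^2-\|Bx\|^2=\sum_iy_i^2\sinh z_i.$$

To check admissibility, put $s=z_1+z_2$ and $s'=-z_3-z_4$. By (9),

$$|s-s'|<(2/\pi)(s^2+s'^2)^{1/2}.$$

Since $3/4>(2/\pi)\sqrt{17}/4$, this forces $s'<4s$ and $s<4s'$. In particular, $|z_3|,|z_4|<8z_1$.

Under $\varphi_1$ we can write $y_i=e^{z_i/2}Z_i$, where $Z_1,\dots,Z_4$ are independent standard normal variables. From $e^z\sinh z\ge z$ we get

$$L\ge\sum_iz_iZ_i^2\ge z_1(Z_1^2-8Z_3^2-8Z_4^2).$$

A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence

$$q_{\Sigma_1}(A,B)\ge1-\sqrt{8/9}>1/20.$$

The same argument, applied to $-L$ under $\varphi_2$, gives $q_{\Sigma_2}(B,A)>1/20$. Thus (7) applies.

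The choice of $c$ gives $a_1\varphi_1/(a_2\varphi_2)=e^L$. So (7) can be written as

$$a_1+a_2-\int\min(a_1\varphi_1,a_2\varphi_2)\le1. \tag{10}$$

*Step 3: A bound for the overlap.* We use a Fourier representation and bound its integrand in modulus, a device familiar from Haagerup's work on Khintchine's inequality [10]. Bounds on the total variation between normal distributions up to constant factors are given in [9], but here the constant matters.

We have $\min(a_1\varphi_1,a_2\varphi_2)=(a_1a_2\varphi_1\varphi_2)^{1/2}e^{-|L|/2}$. The characteristic function of the Cauchy distribution gives

$$e^{-|L|/2}=\frac1\pi\int_0^\pi e^{-\mathrm i(L/2)\cot\theta}\,d\theta.$$

Also,

$$\int(\varphi_1\varphi_2)^{1/2}e^{-\mathrm i(L/2)\cot\theta}\,dy=\prod_{i=1}^4(\cosh z_i+\mathrm i\cot\theta\,\sinh z_i)^{-1/2},$$

where factors with $z_i=0$ equal 1. Put $\psi_\theta(h)=1+\sinh^2h/\sin^2\theta$. By Fubini's theorem,

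$$\int\min(a_1\varphi_1,a_2\varphi_2)\le\frac{\sqrt{a_1a_2}}\pi\int_0^\pi\prod_{i=1}^4\psi_\theta(z_i)^{-1/4}\,d\theta. \tag{11}$$

By (9), we may define $\zeta>0$ through

$$\zeta^2=\tfrac12(\|z\|^2-\sigma^2)=-\sum_{i<j}z_iz_j.$$

The signs of the $z_i$ give $z_1z_2z_3z_4\ge0$. The modulus of a complex number is at least its real part, so for all real $\tau$,

$$\begin{aligned}\prod_i(1+\tau^2z_i^2)&=\Bigl|\prod_i(1+\mathrm i\tau z_i)\Bigr|^2\\&\ge(1+\tau^2\zeta^2+\tau^4z_1z_2z_3z_4)^2\ge(1+\tau^2\zeta^2)^2.\end{aligned} \tag{12}$$

Euler's product for the sine gives

$$\psi_\theta(h)=\frac{|\sin(\theta+\mathrm ih)|^2}{\sin^2\theta}=\prod_{n\in\mathbb Z}\Bigl(1+\frac{h^2}{(\theta+n\pi)^2}\Bigr).$$

Apply (12) with $\tau=1/(\theta+n\pi)$ and multiply over $n$. This yields $\prod_i\psi_\theta(z_i)\ge\psi_\theta(\zeta)^2$. Finally,

$$\frac1\pi\int_0^\pi\psi_\theta(\zeta)^{-1/2}d\theta=\frac1\pi\int_0^\pi\frac{\sin\theta\,d\theta}{(\cosh^2\zeta-\cos^2\theta)^{1/2}}=\frac2\pi\arcsin\frac1{\cosh\zeta}=2-m(2\zeta).$$

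So the right-hand side of (11) is at most $\sqrt{a_1a_2}\,(2-m(2\zeta))$.

*Step 4: Conclusion.* Insert this bound in (10) and use $a_1+a_2\ge2\sqrt{a_1a_2}$. By the concavity of $m$,

$$m(2\zeta)\le(a_1a_2)^{-1/2}=\sqrt{m(r_1)m(r_2)}\le m\Bigl(\frac{r_1+r_2}2\Bigr).$$

Hence $\zeta\le(r_1+r_2)/4$. Using (8) and $\pi^2>8$, we obtain

$$4\|z\|^2=8\zeta^2+4\sigma^2\le\frac{(r_1+r_2)^2}2+\frac{4(r_1-r_2)^2}{\pi^2}\le r_1^2+r_2^2.$$

This contradicts the assumption in Step 1 and proves (5).

*The case $p=2$.* Let $D=\xi_1-\xi_2$. After multiplying $\Sigma_1$ by a scalar, there are two linear forms, uncorrelated under both matrices, with variances $(e^{D/4},e^{-D/4})$ under the first and $(e^{-D/4},e^{D/4})$ under the second. Take them as the only nonzero rows of $A$ and $B$, respectively. Both probabilities in (7) then equal

$$(2/\pi)\arctan e^{D/4}=m(D/2)/2\ge1/2.$$

Therefore

$$m(D/2)\le\frac2{a_1+a_2}\le\frac{m(r_1)+m(r_2)}2\le m\Bigl(\frac{r_1+r_2}2\Bigr),$$

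and $D\le r_1+r_2$. The eigenvalues of $T$ are $\pm\|T\|/\sqrt2$, so (6) gives the stated bound. ∎

***Proof of Theorem 2.3.*** We may assume that there is a candidate. Take finitely many candidates $(\mu_k,\Sigma_k)$ and numbers $r_k>r(\mu_k,\Sigma_k;G)$. The function

$$V\mapsto\max_kd(V,\Sigma_k)/r_k$$

is continuous and has compact sublevel sets, so it attains its minimum $t$. We show that $t\le J_p$. Assume that $t>0$, and change coordinates so that the minimum is attained at $I$.

Let $\mathscr T$ be the set of matrices $r_k(uu^{\mathrm T}-vv^{\mathrm T})$, where $d(I,\Sigma_k)=tr_k$ and $u,v$ are unit eigenvectors of $\Sigma_k$ for its largest and smallest eigenvalues. This set is compact, and $u\perp v$ because $t>0$.

Its convex hull contains 0. Otherwise there would be a symmetric $Y$ with trace zero and $\operatorname{tr}(YT)>0$ for all $T\in\mathscr T$. Consider

$$\frac1{r_k}\log\frac{(u^{\mathrm T}\Sigma_ku)(v^{\mathrm T}e^{hY}v)}{(u^{\mathrm T}e^{hY}u)(v^{\mathrm T}\Sigma_kv)}$$

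on the compact set of all $k$ and all unit $u,v$. Its derivative in $h$ is jointly continuous, and at $h=0$ it is negative wherever the expression equals its maximum $t$. The maximum would thus fall below $t$ for small $h>0$. By (3), and since $e^{hY}\in\mathscr V$, this contradicts the choice of $t$.

Relabel the candidates, allowing repetitions. We obtain matrices $T_k=r_k(u_ku_k^{\mathrm T}-v_kv_k^{\mathrm T})\in\mathscr T$ and weights $w_k>0$ with

$$\sum_kw_k=1,\qquad\sum_kw_kT_k=0. \tag{13}$$

Put $S=\sum_kw_kr_k^2$. We have $\operatorname{tr}(T_k\log\Sigma_k)=tr_k^2$ and $\|T_k\|^2=2r_k^2$. Expanding the double sums and using (13) gives

$$\sum_{j,k}w_jw_k\operatorname{tr}\{(T_j-T_k)(\log\Sigma_j-\log\Sigma_k)\}=2tS, \tag{14}$$

$$\sum_{j,k}w_jw_k\|T_j-T_k\|^2=4S.$$

Each $T_j-T_k$ has trace zero and is a difference of two positive semidefinite matrices of rank at most two. Hence Lemma 2.2 applies to every term of (14). By the Cauchy–Schwarz inequality,

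$$2tS\le(4S)^{1/2}\Bigl(\sum_{j,k}w_jw_k(r_j^2+r_k^2)\Bigr)^{1/2}=2\sqrt2\,S.$$

Thus $t\le\sqrt2$.

If $p=2$, the symmetric matrices with trace zero form a plane. By Carathéodory's theorem, at most three terms are needed in (13). The terms with $j=k$ in (14) vanish, and

$$\begin{aligned}\frac12\sum_{j\ne k}w_jw_k(r_j+r_k)^2&=S+\Bigl(\sum_kw_kr_k\Bigr)^2-2\sum_kw_k^2r_k^2\\&\le S+\frac13\Bigl(\sum_kw_kr_k\Bigr)^2\le\frac43S.\end{aligned}$$

The planar part of Lemma 2.2 now gives $2tS\le(4S)^{1/2}(4S/3)^{1/2}$, that is, $t\le2/\sqrt3$.

We have shown that the compact balls $\{V:d(V,\Sigma)\le J_p\rho\}$, taken over all candidates and all $\rho>r(\mu,\Sigma;G)$, have the finite intersection property. Any common point satisfies $g(V;G)\le J_p$. The sublevel sets of $g$ are intersections of compact balls, so its minimum is attained. ∎

***Proof of Theorem 3.1.*** Let $\mu$ and $\Sigma$ be the center and shape of $F$, and let $G$ be as in (1). By Lemma 2.1, $(\mu,\Sigma)$ is a candidate with radius at most $\log\beta(\varepsilon)$. By Theorem 2.3, every $V\in\hat V(G)$ satisfies $d(V,\Sigma)\le J_p\log\beta(\varepsilon)$. ∎

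***Proof of Theorem 3.2.*** The case $\varepsilon=0$ is trivial. Otherwise put $\lambda=\beta(\varepsilon)^{1/2}$ and

$$\Sigma_\pm=\operatorname{diag}(\lambda^{\pm1},\lambda^{\mp1},1,\dots,1).$$

Let $F_\pm$ have densities $f_\pm(x)=f(x^{\mathrm T}\Sigma_\pm^{-1}x)$, with the same $f$ as $F$. They are linear images of $F$, so $b(W,F_\pm,\varepsilon)=b(W,F,\varepsilon)$.

Since $f$ is nonincreasing, $f_+\ge f_-$ where $|x_1|>|x_2|$, and $f_-\ge f_+$ where $|x_1|<|x_2|$. Hence

$$\int\max(f_+,f_-)=2F_+\{|x_1|>|x_2|\}=\frac4\pi\arctan\lambda=\frac1{1-\varepsilon}.$$

The distribution $G_*$ with density $(1-\varepsilon)\max(f_+,f_-)$ is therefore of the form (1) for both $F_+$ and $F_-$. We have $d(\Sigma_+,\Sigma_-)=2\log\beta(\varepsilon)$. By the triangle inequality, each $V\in W(G_*)$ is at distance at least $\log\beta(\varepsilon)$ from one of the two shapes. ∎

***Proof of Corollary 3.3.*** Let $s$ be the $\alpha$-quantile of $|x_1|$ under $G_*$. Viewing $G_*$ as a contamination of $F_+$ gives $s^2\ge\lambda b_0$. Viewing it as a contamination of $F_-$ gives $s^2\le b_1/\lambda$. Hence $1<\beta(\varepsilon)=\lambda^2\le b_1/b_0$, and the first claim follows from Theorem 3.1.

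If $\varepsilon\le1/4$, then $\beta(\varepsilon)\le3$. The convex function $h^{\sqrt2}-2h+1$ vanishes at $h=1$ and is negative at $h=3$. It is thus negative on $(1,3]$, and

$$\beta(\varepsilon)^{\sqrt2}<2\beta(\varepsilon)-1\le2b_1/b_0-1.\qquad∎$$

***Proof of Theorem 3.4.*** With $\mu=\nu=0$, each set in (4) has $F$-probability exactly $q_\Sigma(A,B)$. So the true shape has fit at least $1-\varepsilon$. The proofs of Lemma 2.2 and Theorem 2.3 apply with all centers equal to 0, and give the first bound.

For $p=2$ it remains to show that $t\le1$ in the proof of Theorem 2.3. The partition used below is modelled on Linhart's comparison of mean width and circumradius [15].

Write $u_k=(\cos\theta_k,\sin\theta_k)^{\mathrm T}$. By (13), the origin is in the convex hull of the at most three points $e^{2\mathrm i\theta_k}$. Keep one index for each distinct direction. Two or three directions remain, and the gaps between consecutive ones on the circle $\mathbb R/\pi\mathbb Z$ are at most $\pi/2$.

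Cut this circle at the midpoints of the gaps. We obtain disjoint arcs $(\theta_k-h_k,\theta_k+h_k')$ with $0<h_k,h_k'\le\pi/4$. The numbers $\omega_k=(h_k+h_k')/\pi$ add up to 1, and each is at least $1/4$. Let $C_k$ be the open double sector formed by the lines with directions in the $k$th arc.

The condition number of $\Sigma_k$ is $e^{tr_k}$. Under $N_2(0,\Sigma_k)$, the directions in $(\theta_k,\theta_k+h)$ therefore have probability $\pi^{-1}\arctan(e^{tr_k/2}\tan h)$, and the same holds on the other side of $\theta_k$. This function of $h$ is concave on $[0,\pi/4]$, so it is at least $h\,m(tr_k)/\pi$ there. Hence $C_k$ has normal probability at least $\omega_km(tr_k)\ge1/4$.

The sector $C_k$ is the set where an indefinite quadratic form is positive. Diagonalizing that form together with $\Sigma_k^{-1}$ writes it as $\{\|Ax\|>\|Bx\|\}$ with $A\Sigma_kB^{\mathrm T}=0$. This pair is admissible for $\Sigma_k$, and so

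$$1\ge\sum_kG(C_k)\ge\sum_k\omega_k\frac{m(tr_k)}{m(r_k)}.$$

Since $m$ is strictly increasing, $t\le1$. The minimax statement follows from Theorem 3.2. ∎

***Proof of Theorem 4.1.*** Every set in (4) belongs to the class $\mathscr C$ of sets

$$\{x:\|Ax-c\|^2-\|Bx-c'\|^2>0\},\qquad c,c'\in\mathbb R^2.$$

Membership is decided by the sign of one polynomial of degree two in $4p+4$ parameters. Such a class has Vapnik–Chervonenkis dimension at most an absolute constant times the number of parameters [4, Theorem 8.3].

For a class of dimension $v$, the expectation of $\sup_C|F_n(C)-F(C)|$ is at most an absolute constant times $\sqrt{v/n}$. The supremum exceeds its expectation by more than $h$ with probability at most $e^{-2nh^2}$ [8, Chapters 2–4]. For a suitable $K$, therefore,

$$\sup_{C\in\mathscr C}|F_n(C)-F(C)|\le\eta/20$$

with probability at least $1-\delta$.

Let $\mu$ be the center of $F$. On this event, Lemma 2.1 and the bound $q_\Sigma\ge1/20$ give $a(\mu,\Sigma;F_n)\ge1-\eta$. Hence, for all $\varepsilon$ and $H$,

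$$a\bigl(\mu,\Sigma;(1-\varepsilon)F_n+\varepsilon H\bigr)\ge1-\varepsilon-\eta.$$

If $\varepsilon+\eta<1/2$, then $(\mu,\Sigma)$ is a candidate with radius at most $\log\beta(\varepsilon+\eta)$. Theorem 2.3 completes the proof. ∎
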